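\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof Of The Error Bounds For Gaussian Process Regression\\ Under Bounded Support Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Process Regression (GPR) is often used in safety-critical settings, where a prediction must come with a guarantee on its error. Reed, Laurenti, and Lahijanian gave such a guarantee for bounded noise and a latent function of bounded norm in a reproducing kernel Hilbert space (RKHS). Their proof constructs a second inner product on the RKHS, whose positivity rests on minimum-norm interpolation and a comparison of matrix inverses. In this paper, we prove the same theorem, with the same constants, without these steps. Specifically, we treat the latent function as one more test point. The noise-free error is then the off-diagonal entry of a $2\times2$ posterior covariance matrix, and its bound says that this matrix has a nonnegative determinant. The noise is handled by a classical computation, which we include in full. The proof uses only the reproducing property of the RKHS and needs no separate argument for singular kernel matrices.
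\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian Process Regression (GPR) estimates an unknown function from noisy samples and gives closed-form expressions for the estimate and its uncertainty \citep{rasmussen}. In control applications, the function is usually fixed and the noise is bounded, so the Bayesian reading of these expressions is unavailable. \citet[Theorem~1]{reed} showed that they still yield a rigorous error bound. Their bound has two terms, one for the error on noise-free data and one for the noise. A distinctive feature of the first term is that the squared norm bound $B^2$ is reduced to $B^2-c^*$, where $c^*$ can be computed from the data. This reduction is the part of the theorem that does not follow from the usual one-line estimate.

In this paper, we give a simpler proof of this theorem. Our key observation is that the GPR formulas see a test point $x$ only through inner products with the vector $\kappa(x,\cdot)$. Any other vector of the reproducing kernel Hilbert space (RKHS) can therefore serve as a test point, including the latent function $f$. The posterior covariance between the test points $x$ and $f$ is exactly the noise-free error, and the posterior variance at $f$ is at most $B^2-c^*$. Hence, the first term of the bound only says that a correlation is at most one.

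The contributions of this work are two-fold: (i) a proof of the noise-free bound by one block matrix multiplication, which leads to self-contained proofs of the probabilistic and deterministic theorems of \citet{reed}, and (ii) a derivation, from the same multiplication, of the equality case and of the bound of \citet{hashimoto}. The simplification lies in the noise-free term. We claim no novelty for the treatment of the noise.

\paragraph{Related Works}
For exact interpolation, the noise-free bound is the hypercircle inequality of \citet{golomb}. \citet[Proposition~1]{maddalena} prove it in two ways: by orthogonal projection, and by inverting the kernel matrix bordered with the query point. The latter is a precursor of our argument. However, both use the minimum-norm interpolant, with a strictly positive definite kernel and no regularization. Regularization can be restored by passing to the larger RKHS of the kernel plus white noise \citep[Section~3.4]{kanagawa}, at the cost of a further construction.

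Other works treat the regularized predictor directly. \citet{hashimoto}, following \citet{srinivas}, estimate the error in the RKHS of the posterior kernel. \citet[Theorem~1]{lahr} derive optimal deterministic bounds, which contain the noise-free bound as a limiting case, through a finite-dimensional reduction and Lagrangian duality. \citet{vakili} and \citet{teutsch} use a one-step estimate of the noise-free error, but it does not involve $c^*$ and does not imply the theorem (see Appendix~\ref{app:onestep}). The closest work to ours, and the shortest earlier proof of the full statement that we know, is that of \citet{reed}. We recall it in Section~\ref{sec:existing} and compare against it in Section~\ref{sec:comparison}.

Finally, our tools are classical. Positivity of a kernel matrix bordered by the values and squared norm of $f$ is a form of the easy half of the RKHS membership criterion, which goes back to \citet{aronszajn}. Our multiplication is the textbook verification that a Schur complement inherits positivity \citep{horn}. The tail bound is due to \citet{hoeffding}, and we prove it by the hyperbolic cosine argument of \citet{azuma}. None of the results cited in this paper is used as a black box.

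\section{Setup and Background}
\label{sec:problem}

We are given a dataset $D=\{(x_i,y_i)\}_{i=1}^m$ with inputs in a set $X\subset\reals^d$ and outputs
\begin{align}
    y_i=f(x_i)+v_i, \qquad |v_i|\le\sigma_v. \label{eq:system}
\end{align}
As in \citet{reed}, the setting is offline: the inputs are fixed, or are independent of the noise, in which case we condition on them. We make the following assumption on the unknown function $f$.

\begin{assumption}[RKHS Norm Bound]
\label{assumption:1}
The kernel $\kappa$ is positive semi-definite on $X$, and $f$ belongs to its RKHS $\mathcal{H}_\kappa$ with $\|f\|_\kappa\le B$.
\end{assumption}

\citet{reed} also take $X$ compact, $\kappa$ nonnegative and continuously differentiable, and the noise identically distributed. These conditions are not needed below. Writing $\kappa_x=\kappa(x,\cdot)$, the only property of $\mathcal{H}_\kappa$ that we use is the reproducing property
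\begin{align}
    \langle g,\kappa_x\rangle_\kappa=g(x) \qquad \text{for all } g\in\mathcal{H}_\kappa,\ x\in X. \label{eq:reproducing}
\end{align}

Let $Y$, $\V$, $f(\X)$, and $K_{\X,x}=K_{x,\X}^T$ be the column vectors with entries $y_i$, $v_i$, $f(x_i)$, and $\kappa(x_i,x)$, respectively, and let $K_{\X,\X}=[\kappa(x_i,x_j)]_{i,j}$. Fix any $\sigma_n>0$. Since $K_{\X,\X}\succeq0$, we may define
\begin{align*}
    G=(K_{\X,\X}+\sigma_n^2I)^{-1}, \qquad W_x=K_{x,\X}G.
\end{align*}
The GPR mean and variance are then
\begin{align}
    \mu_D(x)=W_xY, \qquad \sigma_D^2(x)=\kappa(x,x)-K_{x,\X}GK_{\X,x}. \label{eq:gp}
\end{align}
Throughout, $c^*$ is any quantity, possibly depending on the data, such that
\begin{align}
    c^*\le f(\X)^TGf(\X). \label{eq:cstar}
\end{align}
For instance, \citet{reed} minimize $(Y-z)^TG(Y-z)$ over $z\in[-\sigma_v,\sigma_v]^m$. The minimum satisfies \eqref{eq:cstar} because $z=\V$ is feasible.

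\subsection{Existing Proof Using a Second Inner Product}
\label{sec:existing}

\citet[Lemma~3]{reed} bound the noise-free error in four steps:
\begin{enumerate}
    \item[(a)] the minimum-norm property of kernel interpolation gives $g(\X)^TK_{\X,\X}^{-1}g(\X)\le\|g\|_\kappa^2$ for all $g\in\mathcal{H}_\kappa$;
    \item[(b)] a comparison of inverses replaces $K_{\X,\X}^{-1}$ by $G$;
    \item[(c)] hence $\{g,h\}=\langle g,h\rangle_\kappa-g(\X)^TGh(\X)$ is a second inner product on $\mathcal{H}_\kappa$;
    \item[(d)] the Cauchy--Schwarz inequality for $\{\cdot,\cdot\}$ is applied to $f$ and $\kappa_x$.
\end{enumerate}
Step (a) is used there without proof, and is printed with $K_{\X,\X}$ where the inverse is evidently meant. If $K_{\X,\X}$ is singular, as happens with repeated inputs or with a deep kernel whose network merges two inputs, steps (a) and (b) need a pseudo-inverse and the fact that $g(\X)$ lies in the range of $K_{\X,\X}$. These points are routine to settle, but a complete proof along this route has to settle them.

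\section{Bounded Support Error Bounds}
\label{sec:error_bound}

In this section, we prove the noise-free bound directly and deduce both theorems of \citet{reed}.

\subsection{Probabilistic Error Bounds}

We start from the same decomposition as they do. Since $Y=f(\X)+\V$,
\begin{align}
    |\mu_D(x)-f(x)|\le|f(x)-W_xf(\X)|+|W_x\V|. \label{eq:split}
\end{align}
The first term is bounded by listing $f$ next to $\kappa_x$ as a test point.

\begin{lemma}
\label{lemma:main}
Under Assumption~\ref{assumption:1}, for every $\sigma_n>0$, every $c^*$ satisfying \eqref{eq:cstar}, and every $x\in X$,
\begin{align*}
    |f(x)-W_xf(\X)|\le\sigma_D(x)\sqrt{B^2-c^*}.
\end{align*}
\end{lemma}

\begin{proof}
Take the Gram matrix of $\kappa_{x_1},\dots,\kappa_{x_m},\kappa_x,f$ and add $\sigma_n^2$ to its first $m$ diagonal entries. The result is positive semi-definite, and by \eqref{eq:reproducing} it equals
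\begin{align*}
    M=\begin{bmatrix}G^{-1}&U\\U^T&C\end{bmatrix},
    \quad\text{where}\quad
    U=\begin{bmatrix}K_{\X,x}&f(\X)\end{bmatrix},
    \quad
    C=\begin{bmatrix}\kappa(x,x)&f(x)\\f(x)&\|f\|_\kappa^2\end{bmatrix}.
\end{align*}
Therefore
\begin{align}
    0\preceq
    \begin{bmatrix}-GU\\I\end{bmatrix}^T\!M\begin{bmatrix}-GU\\I\end{bmatrix}
    =C-U^TGU
    =\begin{bmatrix}
        \sigma_D^2(x)&f(x)-W_xf(\X)\\
        f(x)-W_xf(\X)&\|f\|_\kappa^2-f(\X)^TGf(\X)
    \end{bmatrix}. \label{eq:posterior}
\end{align}
The diagonal entries and the determinant of this matrix are thus nonnegative. Its last entry is at most $B^2-c^*$, and the claim follows.
\end{proof}

Adding a tail bound for the second term in \eqref{eq:split} gives the main theorem.

\begin{theorem}[Probabilistic Error Bound; Theorem 1 of \citealp{reed}]
\label{thm:prob}
Let Assumption~\ref{assumption:1} hold, and let the noise terms in \eqref{eq:system} be independent with mean zero. Take any $\sigma_n>0$ and any $c^*$ satisfying \eqref{eq:cstar}, and set $\lambda_x=4\sigma_v^2K_{x,\X}G^2K_{\X,x}$. Then, for each $x\in X$ and $\delta\in(0,1]$,
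\begin{align*}
    \mathbb{P}\left(|\mu_D(x)-f(x)|\le\sigma_D(x)\sqrt{B^2-c^*}+\sqrt{\frac{\lambda_x}{2}\ln\frac{2}{\delta}}\right)\ge1-\delta.
\end{align*}
\end{theorem}

Given Lemma~\ref{lemma:main}, it remains to bound the exponential moments of $W_x\V$ by convexity and to apply Markov's inequality. This classical computation is written out in Appendix~\ref{app:proof}. As in the original, the statement is pointwise: $x$ is fixed outside the probability.

\subsection{Deterministic Error Bounds}

Replacing the tail bound by the worst case gives a bound that needs neither independence nor zero mean.

\begin{theorem}[Deterministic Error Bound; Theorem 2 of \citealp{reed}]
\label{thm:det}
In the setting of Lemma~\ref{lemma:main}, set $\Lambda_x=\sigma_v\sum_{i=1}^m|[W_x]_i|$. Then, for every noise realization in \eqref{eq:system} and every $x\in X$,
\begin{align*}
    |\mu_D(x)-f(x)|\le\sigma_D(x)\sqrt{B^2-c^*}+\Lambda_x.
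\end{align*}
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lemma:main} and $|W_x\V|\le\sum_i|[W_x]_i|\,|v_i|\le\Lambda_x$ into \eqref{eq:split}.
\end{proof}

\begin{remark}
Any proof of Theorem~\ref{thm:prob} must establish both of our estimates. For $\sigma_v=0$ the theorem is Lemma~\ref{lemma:main}, and for $f=0$ and $B=c^*=0$ it is the tail bound on $W_x\V$.
\end{remark}

\section{Comparison with Existing Proofs}
\label{sec:comparison}

\textbf{Noise-Free Term.}
The matrix in \eqref{eq:posterior} is the Gram matrix of $\kappa_x$ and $f$ in the inner product $\{\cdot,\cdot\}$ of \citet{reed}, so the two proofs end at the same $2\times2$ inequality. They differ in where its positivity comes from. Their proof derives it in steps (a)--(c) from a theorem on interpolation. In ours, $f$ is part of a Gram matrix from the start, so the positivity is automatic and those steps are not needed. The other routes of Section~\ref{sec:intro} to the full bound use an interpolant, a second RKHS, or a dual optimization problem, and we use none of these. We also never invert $K_{\X,\X}$ or divide by $\sigma_D(x)$, so Lemma~\ref{lemma:main} has no degenerate cases.

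\medskip\noindent
\textbf{Noise Term.}
\citet{reed} cite Hoeffding's inequality for arbitrary intervals, whose usual proof bounds the second derivative of a logarithmic moment generating function. Here the interval is symmetric about the mean, so the well-known inequality $\cosh z\le e^{z^2/2}$ gives the same constant.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we give a short, self-contained proof of the GPR error bounds of \citet{reed} at their full strength. Once the latent function is listed as a test point, the noise-free error and both factors of its bound are read off from one posterior covariance matrix. The rest is the standard tail estimate for a weighted sum of bounded independent variables.

\appendix

\section{Appendix: Proofs and Extended Discussion}

Appendix~\ref{app:proof} completes the proof of the main theorem. The other two subsections are not needed for it.

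\subsection{Proof of Theorem~\ref{thm:prob}}
\label{app:proof}

\begin{proof}
Write $w_i=[W_x]_i$, so that $\lambda_x=4\sigma_v^2\sum_iw_i^2$, and let $t=\sqrt{(\lambda_x/2)\ln(2/\delta)}$. Eqn~\eqref{eq:split} and Lemma~\ref{lemma:main} hold for every noise realization, even when $c^*$ depends on the data. Hence, it suffices to show that $\mathbb{P}(|W_x\V|>t)\le\delta$. If $\lambda_x=0$, then $W_x\V=0$, so assume $\lambda_x>0$.

A convex function on $[-\sigma_v,\sigma_v]$ lies below its chord, so for every $s\in\reals$,
\begin{align*}
    e^{sw_iv_i}\le\cosh(sw_i\sigma_v)+\frac{v_i}{\sigma_v}\sinh(sw_i\sigma_v).
\end{align*}
Also, $\cosh z\le e^{z^2/2}$ by comparing power series, since $(2j)!\ge2^jj!$. As the $v_i$ are independent with mean zero,
\begin{align*}
    \expect\big[e^{sW_x\V}\big]\le\prod_{i=1}^m\cosh(sw_i\sigma_v)\le e^{s^2\lambda_x/8}.
\end{align*}
Markov's inequality, applied to $e^{sW_x\V}$ and $e^{-sW_x\V}$ with $s=4t/\lambda_x$, now gives
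\[
    \mathbb{P}(|W_x\V|>t)\le2e^{-st+s^2\lambda_x/8}=2e^{-2t^2/\lambda_x}=\delta. \qedhere
\]
\end{proof}

\subsection{On Further Consequences of the Same Matrix}
\label{app:consequences}

The quadratic form of $M$ at $(u,a,b)\in\reals^m\times\reals\times\reals$ is
\begin{align}
    \Big\|\sum_{i=1}^mu_i\kappa_{x_i}+a\kappa_x+bf\Big\|_\kappa^2+\|\sigma_nu\|_2^2. \label{eq:form}
\end{align}

\noindent\textbf{Equality Case.}
With $B=\|f\|_\kappa$ and $c^*=f(\X)^TGf(\X)$, Lemma~\ref{lemma:main} is an equality if and only if $f$ and $\kappa_x$ are linearly dependent. Indeed, equality means that $C-U^TGU$ has a null vector $z=(a,b)^T\neq0$. In that case \eqref{eq:form} vanishes at $u=-GUz$, which forces $u=0$ and $a\kappa_x+bf=0$. Conversely, $a\kappa_x+bf=0$ gives $Uz=0$ and $Cz=0$.

\medskip\noindent\textbf{Alternate Deterministic Bound.}
In $M$, replace $f(\X)$ by $Y$ and $\|f\|_\kappa^2$ by $\|f\|_\kappa^2+\|\V\|_2^2/\sigma_n^2$. The last term of \eqref{eq:form} becomes $\|\sigma_nu+b\V/\sigma_n\|_2^2$, so the matrix is still positive semi-definite. Since $\|\V\|_2^2\le m\sigma_v^2$, the multiplication in \eqref{eq:posterior} yields
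\begin{align*}
    |\mu_D(x)-f(x)|\le\sigma_D(x)\sqrt{B^2+m\sigma_v^2/\sigma_n^2-Y^TGY}.
\end{align*}
For $\sigma_n=\sigma_v$ this is Lemma~2 of \citet{hashimoto}. For general $\sigma_n$ it appears in \citet{lahr}.

\subsection{On Why the One-Step Estimate Does Not Suffice}
\label{app:onestep}

The Cauchy--Schwarz inequality in $\mathcal{H}_\kappa$, applied to $f$ and $\kappa_x-\sum_i[W_x]_i\kappa_{x_i}$, bounds the noise-free error by $B\sqrt{\sigma_D^2(x)-\sigma_n^2\|W_x\|_2^2}$ \citep{vakili,teutsch}. This can exceed the bound that Theorem~\ref{thm:prob} requires. Take $m=1$, $\sigma_n=1$, $\kappa(x,x)=\kappa(x_1,x_1)=1$, $\kappa(x,x_1)=1/2$, $f=\kappa_{x_1}$, and $B=1$. Then $W_x=1/4$ and $\sigma_D^2(x)=7/8$, and $c^*=1/2$ satisfies \eqref{eq:cstar}. The one-step estimate gives $\sqrt{13}/4$, whereas Lemma~\ref{lemma:main} gives $\sqrt7/4$.

\end{document}
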